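\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large On the Near-Optimality of Weighting and the Price of Forbidding Sign Reversal in Personalized Evidence Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evidence synthesis is increasingly expected to estimate treatment effects for individual patients, and to do so transparently. In particular, a more favorable result in one study should never lower the estimate. Non-negative balancing weights rule out such sign reversal, but it has been unclear whether other methods could do so more accurately, and what the requirement itself costs. We answer both questions for Gaussian errors with known covariance. For every convex outcome model and every closed convex restriction on the influence of the observations, weights chosen without the outcomes achieve a worst-case mean squared error at most $1.25$ times that of any estimator obeying the restriction, however nonlinear. We then find the cost of limiting the total negative influence of $n$ units to $\Lambda$ when the effect is linear in $p$ covariates, with slope of norm at most one. For standard Gaussian covariates, a fixed noise level, and $p,\,n/p\to\infty$, the minimax error for a new patient is $(1-\kappa)_+^2+o(1)$, where $\kappa=(1+2\Lambda)\{2\log(n/p)/p\}^{1/2}$. Hence, if $\log n=o(p)$, no estimator free of sign reversal has a smaller limiting worst-case error than one that ignores the covariates. For fixed $p\ge2$ and the worst covariate distribution on the unit ball, we obtain the minimax rate for every $\Lambda\in[0,1]$. At $\Lambda=0$ it is the nonparametric rate $n^{-4/(p+3)}$.
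\end{abstract}

\section{Introduction}

Meta-analysis has moved from summarizing a collection of trials toward estimating what a treatment would do in a stated population, with individual-level data (ID; \citealp{dahabreh}) or aggregate-level data (AD; \citealp{qshi}). The natural end point of this development is an estimate for a single patient. Such an estimate is easier to trust when each piece of evidence plays an intelligible role in it. Regression can fail this test. Some of its implied weights may be negative \citep{cz}, so that a better outcome for a treated participant lowers the estimated benefit. This is called sign reversal.

\citet{sz} pursue personalization and transparency together. Building on \citet{zub}, they choose weights that balance covariates toward a target profile and lie in a set $\A$ of permitted weights. Taking $\A$ to be the simplex excludes sign reversal and keeps the estimate within the range of the data. They prove consistency and asymptotic normality for a target population that the studies cover, and they also apply the method to the profiles of single patients. Their proposal raises three questions.

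First, is it necessary to use weights? Freedom from sign reversal makes sense for any estimator, and medians, trimmed means and isotonic fits all have it. Without restrictions, \citet{donoho} showed that affine estimators of a linear functional are within a factor $1.25$ of minimax over convex Gaussian models. This result supports much of the theory of balancing weights \citep{kallus,ak}. It does not apply once non-negativity is imposed. When restricted weights perform poorly, it therefore does not tell us whether to blame the weights or the restriction.

Second, how much sign reversal does personalization require? Overlap deteriorates with the number of covariates \citep{damour}, and a new patient typically lies outside the convex hull of the sample \citep{bpl}. Several methods accordingly allow a controlled amount of negative weight \citep{bfr,arbour,yang}. Their analyses concern particular families of weights, and do not determine how much negative influence every accurate estimator must have.

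Third, does the difficulty disappear when there are few covariates and the linear model is correct? Non-negative weights can fail to exploit high-order smoothness \citep[see, e.g.,][]{hong}, but they reproduce linear functions exactly inside the convex hull. One might thus hope to retain the parametric rate.

We answer these questions for Gaussian errors with known covariance. Our starting point is to read $\A$ as a restriction on the gradient of an arbitrary estimator. For every closed convex $\A$ and every convex model, a weighting estimator is within a factor $1.25$ of the best estimator obeying this restriction (Theorem~\ref{thm:main}). We then compute what limits on sign reversal cost in linear models with bounded slope. With $p$ standard Gaussian covariates and $n\gg p$ units, the threshold for consistent personalization is a total absolute influence of $[p/\{2\log(n/p)\}]^{1/2}$, including the constant, as $p\to\infty$. Without sign reversal, consistency takes $e^{(1/2+o(1))p}$ units (Theorem~\ref{thm:high}). With $p\ge2$ fixed and arbitrary bounded covariates, forbidding sign reversal changes the worst-case rate from $1/n$ to $n^{-4/(p+3)}$ (Theorem~\ref{thm:low}).

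Section~\ref{sec:setup} defines the estimand and the restrictions. Section~\ref{sec:methods} describes the weights, and Section~\ref{sec:theory} compares them with all other transparent estimators. Section~\ref{sec:price} determines the price of limiting sign reversal, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Materials.

\section{Target estimand and transparency assumptions}
\label{sec:setup}

\subsection{Data and estimand}

Let $Y=(Y_1,\ldots,Y_n)^\top$ collect the results of $n$ units, signed so that larger values favor treatment. With AD, $Y_i$ is the effect estimate of study $i$. With ID, it is the outcome of a treated participant or the negative of the outcome of a control. The two kinds of unit may be mixed. Until Section~\ref{sec:price}, we condition on covariates and treatment assignments. Let $\tau$ be the treatment effect for the target patient or population. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

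\begin{assumption}
\label{as:gauss}
$Y=\mu+\eps$, where $\eps\sim\N(0,\Sigma)$ and $\Sigma$ is known and positive definite. The pair $(\mu,\tau)$ lies in a known nonempty set $\M\subseteq\R^n\times\R$.
\end{assumption}

The model $\M$ records what is assumed about the link between the studies and the target. It is convex whenever the response surfaces and study effects range over a convex set, because $\mu$ and $\tau$ are linear in them. This includes linear, additive, H\"older and kernel models, with or without bounded study biases. No overlap condition is imposed. The worst-case risk of a measurable estimator $T:\R^n\to\R$ is
\[
r(T)=\sup_{(\mu,\tau)\in\M}\E\{T(Y)-\tau\}^2 .
\]

\subsection{Transparent estimators}

Let $\A\subseteq\R^n$ be nonempty, closed and convex, and put $h(v)=\sup_{w\in\A}w^\top v\in(-\infty,\infty]$.

\begin{definition}
An estimator $T$ is \emph{$\A$-transparent} if
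\begin{equation}
\label{eq:transparent}
T(y+v)-T(y)\le h(v)\qquad\text{for all }y,v\in\R^n .
\end{equation}
\end{definition}

In words, a change in the results can move $T$ only as far as it could move a permitted weighted sum. For smooth $T$, this says that the influence vector $\nabla T(y)$ always lies in $\A$. Table~\ref{tab:sets} gives examples, which can be combined by intersection.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Condition defining $\A$ & Requirement on $T$\\
\midrule
$w_i\ge0$ for all $i$ & No sign reversal: $T$ is nondecreasing in each result\\
$\sum_iw_i=1$ & Shifting all results shifts $T$ by the same amount\\
$\sum_i(w_i)_-\le\Lambda$ & Raising results by at most $1$ lowers $T$ by at most $\Lambda$\\
$|w_i|\le c$ for all $i$ & No unit has influence above $c$\\
$\sum_{i\in S}w_i\ge0$ for each study $S$ & Raising a whole study by a constant never lowers $T$\\
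\bottomrule
\end{tabular}
\caption{Restrictions on weights and their meaning for general estimators.}
\label{tab:sets}
\end{table}

Some of our results need the restriction only in expectation. If $T(Y)$ has a finite second moment at one mean vector, then $\bar T(\mu)=\E\,T(\mu+\eps)$ is finite and smooth on $\R^n$, with
\begin{equation}
\label{eq:avg}
\nabla\bar T(\mu)=\Sigma^{-1}\E\{T(\mu+\eps)\,\eps\}.
\end{equation}
This follows by differentiating the Gaussian density, with the Cauchy--Schwarz inequality providing domination. We call \eqref{eq:avg} the \emph{average influence} of $T$. If $T$ is $\A$-transparent, then so is $\bar T$, and the average influence lies in $\A$.

\section{Methods}
\label{sec:methods}

\subsection{Weights for a general model}

A weighting estimator has the form $a+w^\top Y$, where $a$ and $w$ do not depend on $Y$. It is $\A$-transparent exactly when $w\in\A$. With the best offset $a$, its largest absolute bias is
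\[
b(w)=\frac12\Big\{\sup_{\M}(\tau-w^\top\mu)-\inf_{\M}(\tau-w^\top\mu)\Big\}.
\]
The best offset is the midpoint of the supremum and the infimum, and is zero if $\M=-\M$. The smallest worst-case risk of a transparent weighting estimator is therefore
\begin{equation}
\label{eq:program}
r_{\mathrm w}=\min_{w\in\A}\big\{b(w)^2+w^\top\Sigma w\big\}.
\end{equation}
This convex program does not use the outcomes. Its risk guarantee holds for any mean-zero errors with covariance at most $\Sigma$.

\subsection{Connection to sample-bounded meta-analysis}

Suppose that unit $i$ has covariates, or basis functions, $X_i\in\R^p$, and that
\begin{equation}
\label{eq:linear}
\mu_i=\tau(X_i),\qquad \tau(x)=c+\beta^\top x,\qquad c\in\R,\quad\|\beta\|\le1 .
\end{equation}
With AD, this is meta-regression on study means. With ID, it describes one treatment arm, or a trial with equal allocation after a known prognostic term is removed and the signed outcomes are doubled. For a budget $\Lambda\ge0$ of negative weight, let
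\[
\A_\Lambda=\Big\{w:\ \sum_iw_i=1,\ \sum_i(w_i)_-\le\Lambda\Big\}.
\]
For a target profile $x$, errors with $\Sigma=\sigma^2I$, and $\gamma>0$, define
\begin{equation}
\label{eq:balance}
\hat w=\argmin_{w\in\A_\Lambda}\Big\{\gamma\Big\|x-\sum_iw_iX_i\Big\|^2+\sigma^2\|w\|^2\Big\}.
\end{equation}
With $\gamma=1$, this is Program~\eqref{eq:program} for $\tau=\tau(x)$. With $\Lambda=0$, it is the sample-bounded program of \citet{sz}, except that imbalance is penalized and not constrained. Positive $\Lambda$ gives a constrained counterpart of the proposal of \citet{arbour}, and $\Lambda=\infty$ gives ridge regression. We claim no novelty for these programs. Our results concern how they compare with all other procedures.

\section{Theoretical results}
\label{sec:theory}

\subsection{Near-optimality of weighting}

Let $r_\A$ be the infimum of $r(T)$ over all $\A$-transparent estimators.

\begin{theorem}
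\label{thm:main}
Suppose Assumption~\ref{as:gauss} holds and $\M$ is convex. For every nonempty closed convex set $\A$,
\[
r_\A\le r_{\mathrm w}\le1.25\,r_\A .
\]
\end{theorem}

Theorem~\ref{thm:main} holds for every sample size, design and target. Once investigators have agreed on a convex model and a convex transparency requirement, nonlinear methods can lower the worst-case root mean squared error by less than $11\%$. The theorem also provides a diagnostic for the design stage. If the value of Program~\eqref{eq:program} is far too large to be useful, then every method that respects $\A$ shares the problem.

The case $\A=\R^n$ is the theorem of \citet{donoho}, and we follow his reduction to a hardest one-dimensional submodel. The additional step is to split the direction of that submodel into two parts. One is parallel to the optimal weights. The other is normal to $\A$, and can carry a great deal of information about $\tau$. Condition~\eqref{eq:transparent} prevents every transparent estimator from extracting more from the second part than the weights already do.

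It matters that the set of permitted gradients is convex. For odd $n$, the sample median depends locally on a single unit almost everywhere and has variance of order $1/n$ for identically distributed results. No fixed choice of a single unit comes close.

\subsection{Unknown effect modifiers and deviant studies}

Some important models are not convex. We may believe that only $s$ of $p$ covariates modify the effect, or that at most $k$ of $m$ studies are biased, without knowing which. Such models are finite unions of convex sets that have a point in common. A transparent estimator may then benefit from letting the outcomes choose among several sets of weights.

\begin{theorem}
\label{thm:union}
Suppose Assumption~\ref{as:gauss} holds, $\A$ is compact and convex, and $\M=\M_1\cup\cdots\cup\M_N$, where the $\M_j$ are convex and every two of them intersect. If $r_\A<\infty$, there are $w_{jk}\in\A$ and $a_{jk}\in\R$, obtained from convex programs that do not use $Y$, such that
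\[
\hat T(Y)=\max_j\min_k\,(a_{jk}+w_{jk}^\top Y)
\]
is $\A$-transparent and $r(\hat T)\le144\log(2N)\,r_\A$.
\end{theorem}

Estimators built from pairs of convex models are due to \citet{cailow} and \citet{jn}, who impose no restriction on influence. They are useful here because \eqref{eq:transparent} is preserved by maxima and minima.

\subsection{Many patients at once}

Theorem~\ref{thm:main} lets the least favorable response surface depend on the target. In practice one surface governs all patients, and a nonlinear method might exploit this. Under \eqref{eq:linear}, it can gain only a universal constant. For a distribution $Q$ of patient profiles, let
\[
r_Q(T)=\sup_{c,\ \|\beta\|\le1}\int\E\{T(Y;x)-\tau(x)\}^2\,dQ(x).
\]

\begin{theorem}
\label{thm:many}
Suppose Assumption~\ref{as:gauss} and \eqref{eq:linear} hold, $Q$ has finite second moments, and $\A$ is a compact convex subset of $\{w:\sum_iw_i=1\}$. If the average influence of $T(\cdot\,;x)$ lies in $\A$ for all $x$ and all $(c,\beta)$ in the model, then
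\[
\inf_{w(\cdot)\in\A}\ r_Q\{w(x)^\top Y\}\le\pi^2\,r_Q(T).
\]
\end{theorem}

The constant does not depend on the number or choice of basis functions. For unrestricted estimators under elliptical constraints, a comparison of this kind is given by \citet{pwx}.

\section{The price of limiting sign reversal}
\label{sec:price}

We now draw the units and the new patient from the same population. Any cost that we find is thus present even when the study and target populations overlap perfectly.

\begin{assumption}
\label{as:random}
$X_0,X_1,\ldots,X_n$ are independent draws from a distribution $P$ on $\R^p$. Given these, $Y_i=\tau(X_i)+\eps_i$ for $i=1,\ldots,n$, with $\tau$ as in \eqref{eq:linear} and independent errors $\eps_i\sim\N(0,\sigma^2)$, $\sigma>0$.
\end{assumption}

An estimator $T$ of $\tau(X_0)$ may depend on $Y$, on all the covariates, and on $P$. We say that it has \emph{reversal at most $\Lambda$} if its average influence $w$, computed given the covariates, satisfies $\sum_i(w_i)_-\le\Lambda$ at every $(c,\beta)$ in the model. Every estimator with finite risk that is nondecreasing in each $Y_i$ has reversal zero. Define
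\[
R(P,\Lambda)=\inf_{T}\ \sup_{c,\ \|\beta\|\le1}\E\{T-\tau(X_0)\}^2,
\]
where the infimum is over all estimators with reversal at most $\Lambda$. Our lower bounds come from the following inequality, in which $p'=(\sqrt{p+2}+\sqrt2)^2$.

\begin{proposition}
\label{prop:lower}
Suppose Assumption~\ref{as:random} holds. Let $\xi_i=X_0^\top X_i/\|X_0\|$, with $\xi_i=0$ if $X_0=0$. For any threshold $s\ge0$ that is a function of the covariates,
\[
R(P,\Lambda)\ge\E\left[\frac{\{\|X_0\|-(1+2\Lambda)s\}_+^2}{p'+\sigma^{-2}\sum_{i=1}^n(|\xi_i|-s)_+^2}\right].
\]
\end{proposition}

The numerator measures how far the patient lies beyond the reach of the units with $|\xi_i|\le s$. The sum in the denominator measures the information in the remaining units.

\subsection{Many covariates}

\begin{theorem}
\label{thm:high}
Suppose Assumption~\ref{as:random} holds.
\begin{itemize}
\item[(a)] Let $P=\N(0,I_p)$ and fix $\sigma$. If $p\to\infty$ and $n/p\to\infty$, then for any sequence of budgets $\Lambda\ge0$,
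\[
R(P,\Lambda)=(1-\kappa)_+^2+o(1),\qquad\kappa=(1+2\Lambda)\sqrt{\frac{2\log(n/p)}{p}}.
\]
The weights \eqref{eq:balance} with $\gamma=1/p$ attain this risk.
\item[(b)] For all $n$, $p$ and $\Lambda$, if $\E\exp(v^\top X_0)\le\exp(\|v\|^2/2)$ for every $v$, then
\[
R(P,\Lambda)\ge\big\{\E\|X_0\|-(1+2\Lambda)\sqrt{2\log(2n)}\big\}_+^2\big/p'.
\]
\end{itemize}
\end{theorem}

In the regime of part (a), least squares has vanishing risk, while the overall mean of the $Y_i$ has worst-case risk $1+o(1)$. If $\log n=o(p)$, then no estimator with bounded reversal improves on the overall mean in the limit. Consistency then requires, and is achieved with, a budget
\[
\Lambda\sim\sqrt{\frac{p}{8\log(n/p)}}\ \longrightarrow\ \infty .
\]
So the negative influence must be far larger than the net influence of all the evidence, which is one for normalized weights. At $\Lambda=0$, consistency holds if and only if $\liminf(\log n)/p\ge1/2$. The order $\sqrt{\log(n/p)}$ is familiar as the inradius of a Gaussian polytope \citep{gluskin,lprt}. Theorem~\ref{thm:high} shows that this geometry also binds nonlinear estimators, and gives the exact limiting risk.

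Part (b) includes binary covariates. With $200$ independent symmetric signs as covariates and $100{,}000$ units, every estimator free of sign reversal has worst-case risk above $1/3$, however small the noise. The variance of the effect across patients is at most one in this example.

These bounds also cover methods that report non-negative weights computed from the outcomes, such as regression forests. If such a method beats the bound for $\Lambda=0$, then it has sign reversal that its reported weights do not show.

With ID, a weaker form of transparency remains cheap. In the setting of part (a), let the units form $m$ fixed groups, or studies, and let $\hat\beta$ be the least squares slope with study intercepts. The estimator $\bar Y+\hat\beta^\top(X_0-\bar X)$ gives each study a total influence equal to its share of the units. For $n>m+p+1$, the mean of an inverse Wishart matrix gives its risk as
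\[
\frac{\sigma^2}{n}+\Big(1+\frac1n\Big)\frac{\sigma^2p}{n-m-p-1}.
\]
With AD this option is absent, because the units are themselves the studies.

\subsection{Arbitrary covariate distributions}

Let $R^*(\Lambda)$ be the supremum of $R(P,\Lambda)$ over all distributions $P$ on the unit ball of $\R^p$.

\begin{theorem}
\label{thm:low}
Suppose Assumption~\ref{as:random} holds with $\sigma=1$.
\begin{itemize}
\item[(a)] Let $p\ge2$, $0\le\Lambda\le1$, and $\lambda=\max\{\Lambda,\,n^{-2/(p+3)}\}$. Up to constants that depend only on $p$,
\[
R^*(\Lambda)\asymp\frac{1+\log\{n\lambda^{(p+3)/2}\}}{n\lambda^{(p-1)/2}}.
\]
In particular, $R^*(0)\asymp n^{-4/(p+3)}$.
\item[(b)] There is a universal constant $C$ such that $R^*(\Lambda)\le C(p/n)\log(e+n/p)$ for all $n$, $p$ and $\Lambda\ge\sqrt p$. Without a budget, $R^*(\infty)\le6(p+1)/(n+1)$.
\end{itemize}
All upper bounds are attained by the weights \eqref{eq:balance} with $\gamma=1$, which do not use $P$.
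\end{theorem}

The rate $n^{-4/(p+3)}$ is the minimax rate for an arbitrary twice differentiable function of $p-1$ variables \citep{stone}. In the worst case, forbidding sign reversal therefore removes almost all the benefit of knowing that the effect is linear. The loss comes from patients near the boundary of the covariate distribution, who have few donors on one side. Any fixed budget in $(0,1]$ improves the rate to $(\log n)/n$, and the logarithm cannot be removed.

\section{Concluding remarks}
\label{sec:end}

Our results support weighting as a framework for transparent evidence synthesis. In convex Gaussian models, any convex requirement on influence can be met by outcome-free weights at nearly the smallest possible risk. They also show that one such requirement, the absence of sign reversal, can be very costly for single patients even under a correct linear model and perfect overlap. Since this cost is shared by all estimators, investigators who face it must allow some negative influence, strengthen the model, or choose a broader target.

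Several questions remain. Our lower bounds use Gaussian errors, so they apply to any error class that contains the Gaussian, but not directly to binary outcomes. Our weights treat $\Sigma$ as known, which leaves open the cost of estimating between-study heterogeneity transparently. Finally, we have proved the exact constant in Theorem~\ref{thm:high}(a) only for standard Gaussian covariates.

\begin{thebibliography}{99}
\small
\bibitem[Arbour et~al.(2026)]{arbour} Arbour, D., Parikh, H., Niknam, B., Stuart, E., Rudolph, K., and Feller, A. (2026), ``Regularizing extrapolation in causal inference,'' \textit{AISTATS}, arXiv:2509.17180.
\bibitem[Armstrong and Koles\'ar(2021)]{ak} Armstrong, T.~B. and Koles\'ar, M. (2021), ``Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness,'' \textit{Econometrica}, 89, 1141--1177.
\bibitem[Balestriero et~al.(2021)]{bpl} Balestriero, R., Pesenti, J., and LeCun, Y. (2021), ``Learning in high dimension always amounts to extrapolation,'' arXiv:2110.09485.
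\bibitem[Ben-Michael et~al.(2021)]{bfr} Ben-Michael, E., Feller, A., and Rothstein, J. (2021), ``The augmented synthetic control method,'' \textit{Journal of the American Statistical Association}, 116, 1789--1803.
\bibitem[Cai and Low(2004)]{cailow} Cai, T.~T. and Low, M.~G. (2004), ``Minimax estimation of linear functionals over nonconvex parameter spaces,'' \textit{Annals of Statistics}, 32, 552--576.
\bibitem[Chattopadhyay and Zubizarreta(2023)]{cz} Chattopadhyay, A. and Zubizarreta, J.~R. (2023), ``On the implied weights of linear regression for causal inference,'' \textit{Biometrika}, 110, 615--629.
\bibitem[Dahabreh et~al.(2020)]{dahabreh} Dahabreh, I.~J., Petito, L.~C., Robertson, S.~E., Hern\'an, M.~A., and Steingrimsson, J.~A. (2020), ``Toward causally interpretable meta-analysis,'' \textit{Epidemiology}, 31, 334--344.
\bibitem[D'Amour et~al.(2021)]{damour} D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021), ``Overlap in observational studies with high-dimensional covariates,'' \textit{Journal of Econometrics}, 221, 644--654.
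\bibitem[Donoho(1994)]{donoho} Donoho, D.~L. (1994), ``Statistical estimation and optimal recovery,'' \textit{Annals of Statistics}, 22, 238--270.
\bibitem[Donoho et~al.(1990)]{dlm} Donoho, D.~L., Liu, R.~C., and MacGibbon, B. (1990), ``Minimax risk over hyperrectangles, and implications,'' \textit{Annals of Statistics}, 18, 1416--1437.
\bibitem[Dudley(1974)]{dudley} Dudley, R.~M. (1974), ``Metric entropy of some classes of sets with differentiable boundaries,'' \textit{Journal of Approximation Theory}, 10, 227--236.
\bibitem[Gill and Levit(1995)]{gill} Gill, R.~D. and Levit, B.~Y. (1995), ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \textit{Bernoulli}, 1, 59--79.
\bibitem[Gluskin(1989)]{gluskin} Gluskin, E.~D. (1989), ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \textit{Mathematics of the USSR-Sbornik}, 64, 85--96.
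\bibitem[Hong et~al.(2026)]{hong} Hong, L.~J., Huang, W., and Li, X. (2026), ``Contextual decision making: predictive or generative,'' arXiv:2610.32584.
\bibitem[Juditsky and Nemirovski(2020)]{jn} Juditsky, A. and Nemirovski, A. (2020), ``Near-optimal recovery of linear and $N$-convex functions on unions of convex sets,'' \textit{Information and Inference}, 9, 423--453.
\bibitem[Kallus(2020)]{kallus} Kallus, N. (2020), ``Generalized optimal matching methods for causal inference,'' \textit{Journal of Machine Learning Research}, 21(62), 1--54.
\bibitem[Litvak et~al.(2005)]{lprt} Litvak, A.~E., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. (2005), ``Smallest singular value of random matrices and geometry of random polytopes,'' \textit{Advances in Mathematics}, 195, 491--523.
\bibitem[Pathak et~al.(2024)]{pwx} Pathak, R., Wainwright, M.~J., and Xiao, L. (2024), ``Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints,'' \textit{Annals of Statistics}, 52.
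\bibitem[Shi et~al.(2026)]{qshi} Shi, Q., van Amsterdam, W., la Bastide-van Gemert, S., Feenstra, T., and Dahabreh, I.~J. (2026), ``Causally-interpretable meta-analysis using aggregate data,'' arXiv:2605.27272.
\bibitem[Shi and Zubizarreta(2025)]{sz} Shi, W. and Zubizarreta, J.~R. (2025), ``On the use of weighting for personalized and transparent evidence synthesis,'' arXiv:2509.00228.
\bibitem[Sion(1958)]{sion} Sion, M. (1958), ``On general minimax theorems,'' \textit{Pacific Journal of Mathematics}, 8, 171--176.
\bibitem[Stone(1982)]{stone} Stone, C.~J. (1982), ``Optimal global rates of convergence for nonparametric regression,'' \textit{Annals of Statistics}, 10, 1040--1053.
\bibitem[Yang et~al.(2026)]{yang} Yang, F., Lei, H., Chen, Y., and Du, J.-H. (2026), ``Risk-calibrated balancing for high-dimensional causal extrapolation,'' arXiv:2609.34482.
\bibitem[Zubizarreta(2015)]{zub} Zubizarreta, J.~R. (2015), ``Stable weights that balance covariates for estimation with incomplete outcome data,'' \textit{Journal of the American Statistical Association}, 110, 910--922.
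\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section{Supplementary Materials}

\subsection{Preliminaries}

We use three known facts.
\begin{itemize}
\item[(F1)] Let $\zeta\sim\N(\theta,1)$. The supremum of $\E\Var(\theta\mid\zeta)$ over priors on $[-M,M]$ is the minimax risk for this interval, and is at least $0.8\,M^2/(1+M^2)$ \citep{dlm}.
\item[(F2)] Let a real function on the product of two convex sets, one of them compact, be convex and continuous in the first argument and concave and continuous in the second. Then the infimum over the first and the supremum over the second can be interchanged \citep{sion}.
\item[(F3)] Suppose $L\ge0$ and $g(s')-g(s)\ge L(s'-s)$ whenever $s'\ge s$. Then $\E g(S)^2\ge L^2\Var(S)$ for any $S$ with finite variance. Indeed, $2\E g(S)^2\ge\E\{g(S)-g(S')\}^2$ for an independent copy $S'$.
\end{itemize}

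In the proofs of Theorems~\ref{thm:main} and~\ref{thm:union} we take $\Sigma=I$. This loses no generality, since we can replace $Y$ by $\Sigma^{-1/2}Y$ and $\A$ by $\Sigma^{1/2}\A$.

The next lemma adapts the proof of the van Trees inequality \citep{gill}. We keep the score of the prior and the score of the noise separate, so that the average influence remains in the bound.

\begin{lemma}
\label{lem:linearize}
Let $Y=K\theta+\eps$ and $\tau=l^\top\theta$, where $\eps\sim\N(0,\Sigma)$ is independent of $\theta$. Let $\theta$ have a continuously differentiable, compactly supported density $f$ with finite nonsingular Fisher information $J$. Suppose $T(Y)$ has a finite second moment, and put $\bar w=\E\,\nabla\bar T(K\theta)$. Then
\[
\E\{T(Y)-\tau\}^2\ge(l-K^\top\bar w)^\top J^{-1}(l-K^\top\bar w)+\bar w^\top\Sigma\bar w .
\]
\end{lemma}

\begin{proof}
Let $S=\nabla\log f(\theta)$. Integration by parts gives
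\[
\E\{(T-\tau)S\}=\int\{\bar T(K\theta)-l^\top\theta\}\nabla f(\theta)\,d\theta=l-K^\top\bar w .
\]
By \eqref{eq:avg}, $\E\{(T-\tau)\eps\}=\Sigma\bar w$. The coordinates of $J^{-1/2}S$ and $\Sigma^{-1/2}\eps$ together form an orthonormal system. The claim is Bessel's inequality for $T-\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Weighting estimators with $w\in\A$ are transparent, so $r_\A\le r_{\mathrm w}$. Fix an $\A$-transparent $T$. We show that $r(T)\ge0.8\,r_{\mathrm w}$.

\emph{Step 1: the optimality condition.} Suppose first that $\M$ is compact. Then
\[
b(w)=\tfrac12\max\{t-w^\top u:(u,t)\in\M-\M\}
\]
is finite, convex and non-negative. Its subgradients at $w$ are the vectors $-u/2$ for which some $(u,t)$ attains the maximum. Let $w$ solve \eqref{eq:program} and write $b=b(w)$, so that $r_{\mathrm w}=b^2+\|w\|^2$. At this minimum, the negative of some subgradient of the objective is normal to $\A$. Thus there is $(u,t)\in\M-\M$ with
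\begin{equation}
\label{eq:kkt}
t-w^\top u=2b,\qquad h(bu-2w)=w^\top(bu-2w).
\end{equation}

\emph{Step 2: the case $b=0$.} We may assume $w\ne0$. By \eqref{eq:kkt}, $h(-w)=-\|w\|^2$. By \eqref{eq:transparent}, $T$ therefore increases at rate at least $\|w\|$ in the direction $w/\|w\|$. Condition on the component of $\eps$ orthogonal to $w$ and apply (F3). This gives $r(T)\ge\|w\|^2=r_{\mathrm w}$.

\emph{Step 3: the case $b>0$.} By convexity, $\M$ contains a segment
\[
(\mu_0+su,\ \tau_0+st),\qquad|s|\le1/2 .
\]
Put $v=u-2w/b$. By \eqref{eq:kkt}, $h(v)=w^\top v$, and so
\[
t-h(v)=2b+2\|w\|^2/b=2r_{\mathrm w}/b .
\]
Give $s$ a prior, independent of $\eps$, and let $Z=(2s/b)w+\eps$. Then $Y=\mu_0+Z+sv$, and the error of $T$ is
\[
g_Z(s)=\tau_0+st-T(\mu_0+Z+sv).
\]
For every fixed value of $Z$, \eqref{eq:transparent} shows that $g_Z$ increases in $s$ at rate at least $t-h(v)$. Applying (F3) conditionally on $Z$ yields
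\[
r(T)\ge(2r_{\mathrm w}/b)^2\,\E\Var(s\mid Z).
\]
If $w=0$, then $Z$ is independent of $s$, and the uniform prior on $\{-1/2,1/2\}$ gives $r(T)\ge r_{\mathrm w}^2/b^2=r_{\mathrm w}$. Otherwise, $w^\top Z/\|w\|$ is sufficient for $s$ in the distribution of $Z$. It is $\N(\theta,1)$, where $\theta=2sM\in[-M,M]$ and $M=\|w\|/b$. Taking the supremum over priors and using (F1),
\[
r(T)\ge\frac{r_{\mathrm w}^2}{\|w\|^2}\cdot0.8\,\frac{\|w\|^2}{b^2+\|w\|^2}=0.8\,r_{\mathrm w}.
\]

\emph{Step 4: general $\M$.} Assume $r(T)<\infty$. Let $\M^{(k)}\subseteq\M$ be the convex hull of the first $k$ points of a dense sequence in $\M$. The corresponding objectives $F_k$ in \eqref{eq:program} are continuous and increase pointwise to the objective $F$ for $\M$. By Steps 1--3, their minimizers satisfy $\|w_k\|^2\le F_k(w_k)\le1.25\,r(T)$. A subsequence thus converges to some $w\in\A$. For each $j$, $F_j(w)=\lim_kF_j(w_k)\le1.25\,r(T)$ along this subsequence. Hence $r_{\mathrm w}\le F(w)\le1.25\,r(T)$. \qed

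\subsection{Proof of Theorem~\ref{thm:union}}

Define
\[
G_{jk}(w)=\sup_{\M_j}(\tau-w^\top\mu)-\inf_{\M_k}(\tau-w^\top\mu).
\]
This function is convex and lower semicontinuous. It is non-negative because $\M_j$ and $\M_k$ intersect. Let $w_{jk}$ minimize $G_{jk}(w)+\|w\|$ over $\A$, and put $a_{jk}=\sup_{\M_j}(\tau-w_{jk}^\top\mu)$.

Let $T$ be $\A$-transparent with $r(T)=\rho^2<\infty$. For $(\mu,\tau)\in\M$ and $\|z\|\le1$, a change of measure and the Cauchy--Schwarz inequality give $|\bar T(\mu+z)-\tau|\le\rho\exp(\|z\|^2/2)\le2\rho$. For $(\mu_1,\tau_1)\in\M_j$ and $(\mu_0,\tau_0)\in\M_k$, it follows that
\[
\tau_1-\tau_0\le3\rho+\bar T(\mu_1)-\bar T(\mu_0+z)\le3\rho+h(\mu_1-\mu_0-z).
\]
Equivalently, $\min_{w\in\A}\{\tau_1-\tau_0-w^\top(\mu_1-\mu_0-z)\}\le3\rho$. Take the supremum over both points and $z$, and apply (F2). We obtain $G_{jk}(w_{jk})+\|w_{jk}\|\le3\rho$, so each term is at most $3\rho$.

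Now let $(\mu,\tau)\in\M_i$. For every $k$, $a_{ik}+w_{ik}^\top\mu\ge\tau$. For every $j$, $a_{ji}+w_{ji}^\top\mu\le\tau+3\rho$. Therefore
\[
|\hat T(Y)-\tau|\le3\rho+\max_{j,k}|w_{jk}^\top\eps|.
\]
Since $\E\exp(\zeta^2/4)=\sqrt2$ for standard normal $\zeta$, Jensen's inequality bounds the mean square of the maximum by $36\rho^2\log(\sqrt2N^2)$. Hence
\[
r(\hat T)\le18\rho^2+72\rho^2\log(\sqrt2N^2)\le144\rho^2\log(2N).
\]
Take the infimum over $T$. Finally, $\hat T$ is transparent because maxima and minima preserve \eqref{eq:transparent}. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

For a measurable map $w(\cdot)$ into $\A$, let $\Delta_w(x)=x-\sum_iw_i(x)X_i$. For a positive semidefinite matrix $\Omega$ of trace one, put
\[
\Phi(w,\Omega)=\int\big\{\Delta_w(x)^\top\Omega\,\Delta_w(x)+w(x)^\top\Sigma\,w(x)\big\}\,dQ(x).
\]
The weights sum to one, so $r_Q\{w(x)^\top Y\}=\max_\Omega\Phi(w,\Omega)$. The function $\Phi$ is convex and continuous in $w\in L^2(Q)$ and affine in $\Omega$. By (F2) and compactness, there is $\Omega^*$ with
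\[
\inf_w\max_\Omega\Phi(w,\Omega)=\inf_w\Phi(w,\Omega^*).
\]
Write $\Omega^*=\sum_j\omega_j^2\nu_j\nu_j^\top$, with orthonormal $\nu_j$ and $\omega_j>0$. Let $c=0$ and $\beta=\sum_j\theta_j\nu_j$, where the $\theta_j$ are independent with densities $\omega_j^{-1}\cos^2\{\pi\theta/(2\omega_j)\}$ on $[-\omega_j,\omega_j]$. Then $\|\beta\|\le1$, and $\theta_j$ has Fisher information $\pi^2/\omega_j^2$.

Assume $r_Q(T)<\infty$ and apply Lemma~\ref{lem:linearize} for $Q$-almost every $x$. The resulting $\bar w(x)$ is measurable by \eqref{eq:avg}, and lies in $\A$ by convexity. The prior risk at $x$ is at least $\pi^{-2}\Delta_{\bar w}^\top\Omega^*\Delta_{\bar w}+\bar w^\top\Sigma\bar w$. Integrating gives $r_Q(T)\ge\pi^{-2}\Phi(\bar w,\Omega^*)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Give $\beta$ the density proportional to $(1-\|\beta\|^2)_+^k$, with $k=1+\sqrt{1+p/2}$. Then $B=\|\beta\|^2$ has the $\mathrm{Beta}(p/2,k+1)$ distribution. By symmetry, the Fisher information is $I_p$ times
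\[
\frac{4k^2}{p}\,\E\frac{B}{(1-B)^2}=\frac{k(p+2k)}{k-1}=p'.
\]
Independently, give $c$ a squared cosine density with Fisher information $\delta>0$.

Let $T$ have finite worst-case risk and reversal at most $\Lambda$, and write $\Delta_w=X_0-\sum_iw_iX_i$. The set $\{w:\sum_i(w_i)_-\le\Lambda\}$ is closed and convex. By Lemma~\ref{lem:linearize}, the prior risk given the covariates is almost surely at least
\[
V_\delta=\min_{w:\ \sum_i(w_i)_-\le\Lambda}\Big\{\frac{(1-\sum_iw_i)^2}{\delta}+\frac{\|\Delta_w\|^2}{p'}+\sigma^2\|w\|^2\Big\}.
\]
As $\delta\downarrow0$, the minimizers stay bounded and their limit points lie in $\A_\Lambda$. Thus $V_\delta$ increases to
\[
V=\min_{w\in\A_\Lambda}\{\|\Delta_w\|^2/p'+\sigma^2\|w\|^2\},
\]
and $R(P,\Lambda)\ge\E V$ by monotone convergence.

Put $d_i=(|\xi_i|-s)_+$. Every $w\in\A_\Lambda$ has $\sum_i|w_i|\le1+2\Lambda$, so $\sum_iw_i\xi_i\le(1+2\Lambda)s+\|w\|\|d\|$. Also, $\|X_0\|-\sum_iw_i\xi_i\le\|\Delta_w\|$. At the minimizer, the Cauchy--Schwarz inequality now gives
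\[
\|X_0\|-(1+2\Lambda)s\le\|\Delta_w\|+\|w\|\|d\|\le V^{1/2}\big(p'+\|d\|^2/\sigma^2\big)^{1/2}.
\]
Rearranging and taking expectations proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:high}}

\emph{Part (b).} Take $s=\max_i|\xi_i|$ in Proposition~\ref{prop:lower}. The moment condition, applied given $X_0$, implies $\E s\le\sqrt{2\log(2n)}$. Conclude by Jensen's inequality.

\emph{Lower bound in (a).} The $\xi_i$ are independent standard normal variables, independent of $X_0$, and $\|X_0\|/\sqrt p\to1$ in mean square. Let $t=\sqrt{2\log(n/p)}\to\infty$, and let $\phi$ be the standard normal density. Since $\phi(t+z)\le\phi(t)e^{-tz}$ and $n\phi(t)=p/\sqrt{2\pi}$,
\[
\E\sum_i(|\xi_i|-t)_+^2\le2n\phi(t)\int_0^\infty z^2e^{-tz}\,dz=\frac{4n\phi(t)}{t^3}=o(p).
\]
Take $s=t$ in Proposition~\ref{prop:lower}, so that $(1+2\Lambda)s=\kappa\sqrt p$. As $p'/p\to1$, the non-negative variable inside the expectation differs from $(1-\kappa)_+^2\in[0,1]$ by $o_P(1)$. Hence $R(P,\Lambda)\ge(1-\kappa)_+^2-o(1)$.

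\emph{Upper bound in (a).} Let $\hat w$ solve \eqref{eq:balance} with $x=X_0$ and $\gamma=1/p$. Rotating all covariates leaves $\hat w$ unchanged, so $\Delta_{\hat w}$ has a rotation-invariant distribution. The worst-case risk of $\hat w^\top Y$ is therefore
\[
\E\{\|\Delta_{\hat w}\|^2/p+\sigma^2\|\hat w\|^2\},
\]
the expected optimal value of the program. We bound it by substituting weights $w\in\A_\Lambda$ that depend only on $\xi$. Given $X_0$ and $\xi$, the components of the $X_i$ orthogonal to $X_0$ are independent standard normal vectors of dimension $p-1$. The risk is thus at most
\begin{equation}
\label{eq:trial}
\frac1p\,\E\Big(\|X_0\|-\sum_iw_i\xi_i\Big)^2+(1+\sigma^2)\,\E\|w\|^2 .
\end{equation}

Fix $\eta\in(0,1)$ and set
\[
s=\min\{(1-\eta)t,\sqrt p\},\qquad\ell=\min\{\Lambda,(\sqrt p/s-1)/2\}.
\]
Then $s\to\infty$, $0\le\ell\le\Lambda$, and $\alpha:=(1+2\ell)s/\sqrt p=\min\{(1-\eta)\kappa,1\}$. Let $S_\pm=\{i:\pm\xi_i\in[s,s+1]\}$. Each set has a binomial size with mean
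\[
n_0\ge n\phi\{(1-\eta)t+1\}.
\]
Since $n/p=\exp(t^2/2)$, we have $n_0/p\to\infty$. By Chebyshev's inequality, the event $G$ that both sets have at least $n_0/2$ elements has probability tending to one.

On $G$, spread the weight $1+\ell$ evenly over $S_+$ and the weight $-\ell$ evenly over $S_-$. Then
\[
\alpha\le\frac{\sum_iw_i\xi_i}{\sqrt p}\le\alpha\Big(1+\frac1s\Big),\qquad\|w\|^2\le\frac{2(1+2\ell)^2}{n_0}\le\frac{2p}{s^2n_0}\to0 .
\]
Off $G$, use $w_i=1/n$. As $G$ is independent of $X_0$, this event contributes at most $2\Pr(G^c)+2/(np)+(1+\sigma^2)/n$ to \eqref{eq:trial}. Hence \eqref{eq:trial} equals $(1-\alpha)^2+o(1)$. Finally, $1-\alpha\le(1-\kappa)_+ +\eta$, and $\eta$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Write $q=(p-1)/2$. Below, $C_p$ and $c_p$ are positive constants that depend only on $p$ and may change from line to line. The next lemma uses the device of \citet{dudley} of moving points outward to a larger sphere.

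\begin{lemma}
\label{lem:pack}
Let $x_1,\ldots,x_M$ lie in the unit ball of $\R^p$, and let $0<\delta\le2$. Suppose there are unit vectors $\nu_j$ with $\nu_j^\top(x_j-x_i)\ge\delta$ for all $i\ne j$. Then $M\le C_p\delta^{-q}$.
\end{lemma}

\begin{proof}
Choose $t_j\ge1$ so that $z_j=x_j+t_j\nu_j$ has norm $2$. For $i\ne j$,
\[
\|z_i-z_j\|^2\ge2(x_i-x_j)^\top(t_i\nu_i-t_j\nu_j)\ge4\delta .
\]
The open caps of radius $\sqrt\delta$ around the $z_j$ are disjoint, and each has area at least $c_p\delta^q$.
\end{proof}

\emph{Step 1: a dual description of the weights.} For $j=0,\ldots,n$, let $U_j$ be the optimal value of \eqref{eq:balance} with $\gamma=\sigma=1$, target $X_j$, and the other $n$ points as units. Equal weights show that $U_j\le5$. The worst-case risk of $\hat w^\top Y$ is at most $\E U_0$. With $I_u=\{j:U_j\ge u\}$, exchangeability gives
\begin{equation}
\label{eq:layer}
\E U_0=\int_0^5\frac{\E|I_u|}{n+1}\,du .
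\end{equation}
We bound $|I_u|$ for every configuration of points.

Fix $j$. Let $w$ be its optimal weights, $\Delta=X_j-\sum_{i\ne j}w_iX_i$, and $v_i=\Delta^\top X_i-w_i$. Let $v_*$ and $\rho_j$ be the midpoint and half-length of $[\min_iv_i,\max_iv_i]$. For $\A_\Lambda$ we have $h(v)=v_*+(1+2\Lambda)\rho_j$. The gradient of the objective at $w$ is $-2v$, so optimality gives
\[
h(v)=w^\top v=\Delta^\top X_j-U_j .
\]
The affine function $g_j(x)=\Delta^\top x-v_*$ therefore satisfies
\begin{equation}
\label{eq:dual}
g_j(X_j)=U_j+(1+2\Lambda)\rho_j,\qquad|g_j(X_i)|\le\rho_j+|w_i|\ \ (i\ne j),\qquad\|\nabla g_j\|^2+\|w\|^2=U_j .
\end{equation}

\emph{Step 2: part (b).} Let $M=|I_u|$, and let $H$ be the orthogonal projection of $\R^{I_u}$ onto the restrictions of affine functions. Its trace is at most $p+1$. For $j\in I_u$, we have $H_{jj}\ge g_j(X_j)^2/\sum_{i\in I_u}g_j(X_i)^2$. By \eqref{eq:dual},
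\[
\frac1{H_{jj}}\le1+\frac{2M\rho_j^2+2U_j}{g_j(X_j)^2}\le1+\frac{2M}{(1+2\Lambda)^2}+\frac2u .
\]
Thus $M$ is at most $p+1$ times the right side. If $\Lambda\ge\sqrt p$, then $(1+2\Lambda)^2\ge4(p+1)$, and so
\[
M\le2(p+1)(1+2/u)\le14(p+1)/u\qquad(0<u\le5).
\]
Using this and $M\le n+1$ in \eqref{eq:layer} proves the first bound.

If $\Lambda=\infty$, optimality makes $v$ constant, and \eqref{eq:dual} holds with the terms in $\rho_j$ removed. Define $H$ using all $n+1$ points. Then $H_{jj}\ge U_j/(1+U_j)\ge U_j/6$, so $\sum_jU_j\le6(p+1)$. This proves the second bound.

\emph{Step 3: the upper bound in (a).} For $j\in I_u$, call $i$ exceptional for $j$ if the weights for target $j$ have $|w_i|>U_j/6$. By \eqref{eq:dual}, there are at most $36/u$ such indices. Join two elements of $I_u$ if either is exceptional for the other. This graph has average degree at most $72/u$. By Tur\'an's theorem, it has an independent set $I'$ with
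\[
|I_u|\le(1+72/u)|I'|\le77|I'|/u .
\]
We claim that
\begin{equation}
\label{eq:indep}
|I'|\le C_p\max(\sqrt u,\Lambda)^{-q}.
\end{equation}
We may assume $|I'|\ge2$. For $j\in I'$, put $\rho'_j=\rho_j+U_j/6$. All other $i\in I'$ satisfy $|g_j(X_i)|\le\rho'_j$, while $\Lambda\le1$ gives
\[
g_j(X_j)-\rho_j'\ge U_j/2+2\Lambda\rho_j' .
\]
In particular, $\nabla g_j\ne0$. Project the points of $I'$ on the direction of $\nabla g_j$. Let $D_j$ be the distance from $X_j$ to the nearest other projected point, and let $W_j$ be the range of the other projected points. Then $X_j$ has the largest projection, and since $\|\nabla g_j\|\le\sqrt{U_j}$,
\[
D_j\ge\sqrt u/2+\Lambda W_j .
\]
Lemma~\ref{lem:pack} gives $|I'|\le C_pu^{-q/2}$.

Now let $\Lambda>0$, and let $d\le p$ be the dimension of the convex hull of these points. By John's theorem, an affine change of coordinates places this hull inside the unit ball of $\R^d$ and makes it contain a ball of radius $1/d$. Recompute $D_j$ and $W_j$ from the same affine functions $g_j$ in the new coordinates. The inequality $D_j\ge\Lambda W_j$ is preserved, and now $D_j+W_j\ge2/d$. Hence $D_j\ge\Lambda/p$, and Lemma~\ref{lem:pack} gives $|I'|\le C_p\Lambda^{-q}$. This proves \eqref{eq:indep}.

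By \eqref{eq:layer} and \eqref{eq:indep},
\[
\E U_0\le\int_0^5\min\Big\{1,\frac{C_p}{nu\max(\sqrt u,\Lambda)^q}\Big\}\,du .
\]
Let $u_0=1/(n\lambda^q)$. Then $u_0\le\lambda^2\le1$, and $u_0=\lambda^2$ unless $\lambda=\Lambda$. The intervals $[0,u_0]$, $[u_0,\lambda^2]$ and $[\lambda^2,5]$ contribute at most $u_0$, $C_pu_0\log(\lambda^2/u_0)$ and $C_pu_0$, respectively; the last bound uses $q>0$. Since $\lambda^2/u_0=n\lambda^{(p+3)/2}$, the upper bound follows.

\emph{Step 4: the lower bound in (a).} Because $\Lambda\le\lambda$, it suffices to bound $R(P,\lambda)$ for one $P$. Let $L=\lfloor\log_{32}(n\lambda^{q+2})\rfloor\ge0$. For $k=0,\ldots,L$, spread mass $m_k=32^{k-L}/2$ uniformly on the sphere of radius $a_k=(1+3\lambda)^{-k}$. Put the remaining mass at the origin. Since $\lambda\le1$, the numbers
\[
A_k=nm_ka_k^2\lambda^{q+2}
\]
satisfy $A_0\ge1/2$ and $A_{k+1}\ge2A_k$.

When $X_0$ lies on sphere $k$, take $s=a_k/(1+3\lambda)$ in Proposition~\ref{prop:lower}. Then
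\[
\|X_0\|-(1+2\lambda)s\ge\lambda a_k/4 .
\]
Units on smaller spheres or at the origin have $|\xi_i|\le s$. Consider a unit on sphere $k-l$, where $0\le l\le k$. We have $s/a_{k-l}\ge1-3\lambda(l+1)$, so
\[
(|\xi_i|-s)_+\le3\lambda(l+1)a_{k-l}.
\]
A spherical cap of relative height $z$ has probability at most $C_pz^q$. Hence this unit has $|\xi_i|>s$ with probability at most $C_p\{\lambda(l+1)\}^q$. Summing over spheres,
\[
\E\Big\{\sum_i(|\xi_i|-s)_+^2\ \Big|\ X_0\Big\}\le C_p\sum_{l=0}^k(l+1)^{q+2}A_{k-l}\le C_pA_k .
\]
Proposition~\ref{prop:lower}, Jensen's inequality and $A_k\ge1/2$ now give
\[
R(P,\lambda)\ge\sum_{k=0}^Lm_k\,\frac{(\lambda a_k/4)^2}{p'+C_pA_k}\ge\frac{c_p(L+1)}{n\lambda^q}.
\]
Since $L+1$ is of order $1+\log(n\lambda^{q+2})$, this matches the upper bound. \qed

\end{document}
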